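\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\Fb}{\bar F}
\newcommand{\Ib}{\boldsymbol{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{{\rm P}}
\newcommand{\EE}{{\rm E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\lin}{lin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\title{On the existence of a worst-case copula for the largest claim amount in a heterogeneous portfolio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X_1,\ldots,X_n$ be non-negative severities with known marginals and an unknown copula, and let $(I_1,\ldots,I_n)$ be a Bernoulli vector independent of them. We ask when some copula makes the largest claim amount $\max_i I_iX_i$ stochastically largest. We give a condition on triples of policies under which such a copula exists for all marginals. The condition is also necessary under a restriction on the support of the Bernoulli vector, which holds for independent, common shock and full support models. Under the same restriction, if the sharp tail bounds can be attained together at any three thresholds for all marginals, then they can be attained together at all thresholds. Two thresholds do not suffice. In particular, for $n\geq3$ independent occurrences with probabilities in $(0,1)$, a worst-case copula exists for all marginals if and only if these probabilities are equal.
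\end{abstract}

\section{Introduction}
Consider $n$ policies over one insurance period. Policy $i$ has a non-negative severity $X_i$ with survival function $\Fb_i$, and a Bernoulli variable $I_i$ records whether it produces a claim. The vector $\Ib=(I_1,\ldots,I_n)$ is independent of the severities, although its own components may be dependent. The claim amounts are $Y_i=I_iX_i$, and the largest of them is $Y_{n:n}$.

An insurer usually knows the marginals of the severities much better than their copula. It is then useful to have a \emph{worst-case copula}, under which $Y_{n:n}$ is largest in the usual stochastic order. This single scenario maximizes every quantile of $Y_{n:n}$, its expected shortfall and all its stop-loss premiums.

Largest claim amounts of two given portfolios have been compared by Balakrishnan et al.\ \cite{bzz}, Nadeb et al.\ \cite{ntd}, Torrado and Navarro \cite{tn} and Das \cite{das}, among others. Our starting point is the result of Nadeb et al.\ \cite{ntd} that $Y_{n:n}$ decreases stochastically when the copula of the severities increases pointwise. It shows that the comonotonic copula is the best case, and that the countermonotonic copula is the worst case when $n=2$. For $n\geq3$ there is no smallest copula, so the result does not tell whether a worst case exists.

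When all policies claim with certainty, a worst case exists by the construction of Lai and Robbins \cite{lr}; see Ansari \cite{ans} for all possible laws of the maximum. Tchen \cite[Theorem 4]{tch} makes all the maxima $\max(X_1,\ldots,X_k)$ stochastically largest at once, which settles the case of comonotonic occurrences. Rychlik \cite{ry94,ry95} studied other order statistics, and Lin et al.\ \cite{lsw} recently characterized the marginals for which one coupling attains the sharp bound for a given order statistic at every threshold. In our problem the maximum runs over a random set of policies, and overlapping sets place conflicting demands on the copula. At one threshold, the optimal value is the concave closure of a coverage function, a well-studied quantity; see Dughmi \cite{dug} and Agrawal et al.\ \cite{adsy}. The difficulty is to make the optimizers for different thresholds compatible.

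We show that they are compatible, for all marginals, if $\Ib$ is \emph{balanced}. This means that in every subportfolio and for any three of its policies, the three probabilities that a given two of them are the only claimants of the subportfolio are equal, or at least two of them vanish. The converse holds when $\Ib$ is \emph{linked}, a condition on its support which is met, for instance, when the possible sets of claimants are closed under unions. For linked $\Ib$ we also show that compatibility at any two thresholds, for all marginals, is equivalent to the gross substitutes property of the coverage function. Compatibility at any three thresholds, for all marginals, is strictly stronger and already yields a worst-case copula.

Section \ref{sec2} contains the definitions and the tools from discrete convexity. Section \ref{sec3} proves the two characterizations, specializes them to some standard occurrence models and gives examples.

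\section{Definitions and preliminary lemmas}\label{sec2}
Put $N=\{1,\ldots,n\}$. We identify subsets of $N$ with their indicator vectors, write $S+i-j$ for $(S\cup\{i\})\setminus\{j\}$ and $y(S)$ for $\sum_{i\in S}y_i$, and denote the unit vectors by $e_i$. Vectors are ordered componentwise. Let
\[
R=\{i:I_i=1\},\qquad p(T)=\PP(R=T),\qquad f(S)=\PP(R\cap S\neq\emptyset).
\]
A set $T$ with $p(T)>0$ is called a \emph{possible pattern}.

\begin{definition}
Fix the marginals. A copula is \emph{sharp at} $x\geq0$ if it maximizes $\PP(Y_{n:n}>x)$ among all copulas of the severities. It is a \emph{worst-case copula} if it is sharp at every $x\geq0$.
\end{definition}

For $U\subseteq N$ and distinct $i,j\in U$, inclusion--exclusion gives
\begin{equation}\label{b}
b_U(i,j):=\PP(R\cap U=\{i,j\})=f(U-i)+f(U-j)-f(U)-f(U-i-j).
\end{equation}

\begin{definition}
The vector $\Ib$ is said to be
\begin{itemize}
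\item[(i)] \emph{balanced} if, for every $U$ and all distinct $i,j,k\in U$, the numbers $b_U(i,j)$, $b_U(i,k)$, $b_U(j,k)$ are equal or at least two of them are zero;
\item[(ii)] \emph{weakly balanced} if the minimum of these three numbers always occurs at least twice;
\item[(iii)] \emph{linked} if, for any intersecting possible patterns $T,T'$ and any $i,j\in T\cup T'$, there is a possible pattern $T''$ with $\{i,j\}\subseteq T''\subseteq T\cup T'$.
\end{itemize}
\end{definition}

Clearly (i) implies (ii). Also (ii) implies (iii). Indeed, only $i\in T\setminus T'$, $j\in T'\setminus T$ need be considered. Take $k\in T\cap T'$ and $U=(N\setminus(T\cup T'))+i+j+k$. Then $b_U(i,k)$ and $b_U(j,k)$ are positive, hence so is $b_U(i,j)$, and this provides $T''$.

The vector $\Ib$ is linked whenever all pairs are possible patterns, and whenever the possible patterns are closed under unions. The latter covers independent occurrences and common shock models, in which $R$ is the union of independently triggered groups.

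The \emph{concave closure} of $f$ is
\[
\hat f(q)=\max\{\EE f(A):\ A\text{ is a random subset of $N$ with mean }q\},\qquad q\in[0,1]^n.
\]
A random set attaining the maximum is \emph{optimal for} $q$. A \emph{chain} is a sequence $q^1\leq\cdots\leq q^m$ in $[0,1]^n$; we always put $q^0=(0,\ldots,0)$ and $q^{m+1}=(1,\ldots,1)$. Consider the following property of $\Ib$.
\begin{itemize}
\item[$({\rm C}_m)$] For every chain $q^1\leq\cdots\leq q^m$ there are random sets $A^1\subseteq\cdots\subseteq A^m$ such that each $A^t$ is optimal for $q^t$.
\end{itemize}

\begin{lemma}\label{red}
Let $q(x)=(\Fb_1(x),\ldots,\Fb_n(x))$ for $x\geq0$.
\begin{itemize}
\item[\rm(i)] The maximum of $\PP(Y_{n:n}>x)$ over all copulas is $\hat f(q(x))$.
\item[\rm(ii)] $({\rm C}_m)$ holds if and only if, for all marginals and any $m$ thresholds, some copula is sharp at all of them. The same is true if only continuous marginals are allowed.
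\item[\rm(iii)] If $({\rm C}_m)$ holds for every $m$, then a worst-case copula exists for all marginals.
\end{itemize}
\end{lemma}
\begin{proof}
The sets $A_x=\{i:X_i>x\}$ are nested, have means $q(x)$, and satisfy $\PP(Y_{n:n}>x)=\EE f(A_x)$. Conversely, let $x_1>\cdots>x_m$ and let $A^1\subseteq\cdots\subseteq A^m$ have means $q^t=q(x_t)$. Put $A^0=\emptyset$ and $A^{m+1}=N$. On the event $\{i\in A^t\setminus A^{t-1}\}$, draw $V_i$ uniformly from $(1-q_i^t,1-q_i^{t-1})$. Then $V_i$ is uniform on $(0,1)$, and $X_i=F_i^{-1}(V_i)$ gives $A_{x_t}=A^t$. Moreover, every chain comes from continuous marginals, by linear interpolation of the values $\Fb_i(m+1-t)=q_i^t$, $0\leq t\leq m+1$. This proves (i) and (ii).

As in \cite{ntd}, under the copula $C$ we have $\PP(Y_{n:n}\leq x)=\sum_Tp(T)C(v^T)$, where $v_i^T=F_i(x)$ for $i\in T$ and $v_i^T=1$ otherwise. So the copulas that are sharp at $x$ form a closed subset of the set of all copulas, which is compact in the uniform norm. Under the hypothesis of (iii) these subsets have the finite intersection property, and (iii) follows.
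\end{proof}

For $\pi\in\R^n$, define
\[
\Delta_\pi(y)=\max_S\{f(S)-\pi(S)\}+\pi\cdot y-\hat f(y),\qquad y\in[0,1]^n.
\]
If $A$ is optimal for $y$, then $\Delta_\pi(y)=\EE\Delta_\pi(A)\geq0$. The zero set of $\Delta_\pi$ is the convex hull of the sets maximizing $f(S)-\pi(S)$, and is called a \emph{cell}. A random set whose mean lies in a cell $D$ is optimal if and only if it belongs to $D$ almost surely. The cells form a regular subdivision of the cube; see Ziegler \cite{zie}. In particular, faces of cells are cells, and each $q$ lies in the relative interior of a unique cell $D(q)$, which is a face of every cell containing $q$. We write $\lin D$ for the linear span of the differences of points of $D$.

The next lemma is a standard fact on gross substitutes ($M^\natural$-concave) functions. See Reijnierse et al.\ \cite{rgp}, Fujishige and Yang \cite{fy} and, for this form, Murota \cite[Theorems 3.3 and 3.6]{mur}.

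\begin{lemma}\label{gs}
Let $f:2^N\to\R$ be submodular. Suppose that, for all $S$ and distinct $i,j,k\notin S$, the maximum of
\[
f(S+i+j)+f(S+k),\qquad f(S+i+k)+f(S+j),\qquad f(S+j+k)+f(S+i)
\]
occurs at least twice. Then every cell $D$ has the following exchange property: if $S,S'\in D$ and $j\in S'\setminus S$, then $S+j\in D$, or $S+j-l\in D$ for some $l\in S\setminus S'$.
\end{lemma}

The hypotheses of this lemma characterize the gross substitutes property. Our $f$ is submodular by \eqref{b}. With $U=S+i+j+k$, the three sums equal a common constant minus $b_U(i,j)$, $b_U(i,k)$ and $b_U(j,k)$, respectively. Hence $f$ has the gross substitutes property exactly when $\Ib$ is weakly balanced.

\begin{lemma}\label{cell}
Let $\Ib$ be weakly balanced and let $D$ be a cell. The coordinates that are not constant on $D$ split into a possibly empty \emph{free class} $K_0$ and \emph{tight classes} $K_1,\ldots,K_r$, $r\geq0$, such that
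\[
\lin D=\{d:\ d_i=0\text{ for }i\notin K_0\cup\cdots\cup K_r,\quad d(K_a)=0\text{ for }a\geq1\}.
\]
Moreover, $(S\setminus K_a)\cup(S'\cap K_a)\in D$ for all sets $S,S'\in D$ and all $a\geq0$.
\end{lemma}
\begin{proof}
Any two vertices of $D$ are joined by a sequence of exchanges, so $\lin D$ is spanned by the vectors of the forms $e_j$ and $e_j-e_l$ that it contains. Let $K_0=\{j:e_j\in\lin D\}$, and split the other non-constant coordinates by the equivalence relation $e_j-e_l\in\lin D$. This proves the first statement. For $a\geq1$, an exchange that adds $j\in K_a$ must remove some $l\in K_a$. Repeated exchanges therefore replace $S\cap K_a$ by $S'\cap K_a$. The case $a=0$ follows by starting from $S'$ and replacing all tight classes.
\end{proof}

By the classes of a point $q$ we mean those of $D(q)$. They partition $\{i:0<q_i<1\}$, and $q(K)$ is an integer for every tight class $K$.

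\begin{lemma}\label{tu}
Let $M$ be a totally unimodular matrix and let $z$ be a non-integral vector. There is $\delta\neq0$ that vanishes wherever $z$ is integral, and such that $M\delta$ vanishes wherever $Mz$ is integral.
\end{lemma}
\begin{proof}
By the Hoffman--Kruskal theorem \cite[Chapter 19]{sch}, the non-empty polytope given by $\lfloor z\rfloor\leq w\leq\lceil z\rceil$ and $\lfloor Mz\rfloor\leq Mw\leq\lceil Mz\rceil$ contains an integral point $w$. Take $\delta=w-z$.
\end{proof}

We use two kinds of totally unimodular $0$--$1$ matrices \cite[Section 19.3]{sch}. In the first, the rows split into two groups and each column has at most one $1$ in each group. In the second, the rows are the arcs of a directed tree and each column is the indicator of a directed path.

\section{Main results}\label{sec3}
We first reduce $({\rm C}_m)$ to a linear problem. For a chain $y=(y^1,\ldots,y^m)$, put $z_{it}=y_i^t-y_i^{t-1}$ for $i\in N$ and $1\leq t\leq m+1$. For an array $\delta=(\delta_{it})$ of the same shape, put $d_i^t=\sum_{s\leq t}\delta_{is}$. We call $\delta\neq0$ a \emph{perturbation} of $y$ if
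\begin{itemize}
\item[(P1)] $\delta_{it}=0$ whenever $z_{it}=0$, and $d^{m+1}=0$;
\item[(P2)] $d^t(K)=0$ for every $t\leq m$ and every tight class $K$ of $y^t$.
\end{itemize}
Condition (P1) alone implies
\begin{equation}\label{p1}
d_i^t=0\ \text{ if }y_i^t\in\{0,1\},\qquad d_i^t=d_i^s\ \text{ if }y_i^t=y_i^s.
\end{equation}

\begin{lemma}\label{vertex}
Let $\Ib$ be weakly balanced. If every non-integral chain of length $m$ has a perturbation, then $({\rm C}_m)$ holds.
\end{lemma}
\begin{proof}
Given a chain $(q^t)$, consider the polytope of all chains $y$ with $y^t\in D(q^t)$ for every $t$. Let $y$ be a non-integral point of it, with a perturbation $\delta$. By \eqref{p1}, (P2) and Lemma \ref{cell}, $d^t\in\lin D(y^t)$. So, for small $\eps>0$, we have $y^t\pm\eps d^t\in D(y^t)\subseteq D(q^t)$, and the increments $z\pm\eps\delta$ are non-negative. As $(d^1,\ldots,d^m)\neq0$, the point $y$ is not a vertex. Thus $(q^t)$ is a convex combination of chains of sets $S^1\subseteq\cdots\subseteq S^m$ with $S^t\in D(q^t)$. This combination is the law of the required random sets.
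\end{proof}

Our first theorem deals with two thresholds. Its sufficiency part is essentially the integrality of the matroid intersection polytope, due to Edmonds \cite{edm}.

\begin{theorem}\label{two}
The following are equivalent:
\begin{itemize}
\item[\rm(i)] $\Ib$ is weakly balanced;
\item[\rm(ii)] $\Ib$ is linked and, for all marginals and any two thresholds, some copula is sharp at both.
\end{itemize}
\end{theorem}
\begin{proof}
Assume (i), and let $(y^1,y^2)$ be a non-integral chain. Take as a first group of rows the sums $z_{i1}+z_{i2}+z_{i3}$, $i\in N$. Take as a second group the sums $\sum_{i\in K}z_{i1}$ over the tight classes $K$ of $y^1$ and the sums $\sum_{i\in K'}z_{i3}$ over the tight classes $K'$ of $y^2$. All these sums are integers, and each variable appears at most once in each group. Lemma \ref{tu} gives a perturbation, because $d_i^2=-\delta_{i3}$. Now (ii) follows from Lemmas \ref{vertex} and \ref{red}.

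For the converse, fix $U$ and three of its elements. Label them $1,2,3$ so that the numbers $\beta_{ij}=b_U(i,j)$ satisfy $\beta_{12}\leq\beta_{13}\leq\beta_{23}$, and put $\gamma=\PP(R\cap U=\{1,2,3\})$. We consider vectors $q$ equal to $1$ on $U\setminus\{1,2,3\}$ and to $0$ outside $U$, and list only $(q_1,q_2,q_3)$. If $A$ has mean $q$ and $H_i=\{i\in A\}$, then $\EE f(A)$ is a function of $q$ minus
\begin{equation}\label{loss}
\ell(A)=\sum_{1\leq i<j\leq3}\beta_{ij}\PP(H_i\cap H_j)+\gamma\,\PP(H_1^c\cap H_2^c\cap H_3^c).
\end{equation}
So the optimal sets are those that minimize $\ell$. At $q^1=(\frac12,\frac12,0)$,
\begin{equation}\label{l1}
\ell(A)=(\beta_{12}+\gamma)\PP(H_1\cap H_2),
\end{equation}
and the minimum is $0$. At $q^2=(\frac12,\frac12,\frac12)$, Bonferroni's inequality gives $\sum_{i<j}\PP(H_i\cap H_j)\geq\frac12$. Hence
\begin{equation}\label{l2}
\ell(A)\geq\tfrac12\beta_{12}+(\beta_{13}-\beta_{12})\PP(H_1\cap H_3)+(\beta_{23}-\beta_{12})\PP(H_2\cap H_3),
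\end{equation}
and the minimum is $\frac12\beta_{12}$, attained when $H_1=H_2=H_3^c$.

Suppose that $\Ib$ is linked but not weakly balanced. Choose $U$ and the triple with $\beta_{12}<\beta_{13}$. There are possible patterns with traces $\{1,3\}$ and $\{2,3\}$ on $U$, so linkedness gives $\beta_{12}+\gamma>0$. Let $A^1\subseteq A^2$ be optimal for $q^1$ and $q^2$. By \eqref{l1}, $A^1$ contains $1$ or $2$ almost surely, and so does $A^2$. By \eqref{l2}, $A^2$ then almost surely omits $3$, although $q^2_3=\frac12$. Thus $({\rm C}_2)$ fails.
\end{proof}

With more thresholds, a variable $z_{it}$ can appear in many constraints, and the preceding argument breaks down. The next two lemmas show that, for balanced $\Ib$, the constraints can be arranged in a tree. The first says that the problem splits into separate parts above any given point.

\begin{lemma}\label{split}
Let $\Ib$ be balanced, let $q$ have classes $K_0,\ldots,K_r$, and put $O=\{i:q_i=1\}$. There is a cell $D^*\supseteq D(q)$ whose classes $L_0\supseteq K_0,\ldots,L_r\supseteq K_r$ partition $N\setminus O$, with the following properties.
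\begin{itemize}
\item[\rm(i)] If $a\geq1$, $k\in K_a$ and $j\in L_a$, then $q+\eps(e_j-e_k)\in D^*$ for small $\eps>0$.
\item[\rm(ii)] On $\Omega=\{y\in[0,1]^n:\ y\geq w\text{ for some }w\in D^*\}$ we have $\hat f(y)=\sum_{a=0}^r\phi_a(y|_{L_a})$ for some functions $\phi_a$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Step 1: construction of $D^*$.} The cells contained in the face $\{y:y_i=1\text{ for }i\in O\}$ of the cube subdivide that face. Let $Q$ be one of dimension $n-|O|$ that contains $q$. Start from its face $D=D(q)$, and fix a vertex $S$ of $D(q)$.

Suppose that a coordinate $j$ vanishes identically on $D$. The faces of $Q$ that contain $D$ and have dimension $\dim D+1$ affinely span $Q$, so one of them, $D'$, has a vertex containing $j$. By the exchange property, $S+u_j\in D'$, where $u_j=e_j$ or $u_j=e_j-e_l$ with $l\in S\setminus O\subseteq K_0\cup\cdots\cup K_r$. Comparing dimensions gives $\lin D'=\lin D+\R u_j$. So the classes of $D'$ are those of $D$, with $j$ added to the free class or to the class of $l$.

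Replace $D$ by $D'$ and repeat until no coordinate vanishes identically. Call the final cell $D^*$. Since $q$ is in the relative interior of $D(q)$, it is a convex combination of vertices in which $S$ has positive weight. Hence $q+\eps u_j\in D^*$ for small $\eps>0$. Property (i) is clear for $j\in K_a$. For $j\in L_a\setminus K_a$ it follows by convexity, because $e_j-e_k=u_j+(e_l-e_k)$ with $l\in K_a$.

\emph{Step 2: a possible pattern $T$ that is disjoint from a set $S\in D^*$ lies in one class $L_a$.} Suppose that $i,j\in T$ lie in different classes, with $i\in L_a$ and $a\geq1$. Put $U=S+i+j$ and $c=b_U(i,j)\geq p(T)>0$. Let $\Delta=\Delta_\pi$ have zero set $D^*$. By \eqref{b}, for distinct $g,h\in U$,
\[
b_U(g,h)=\Delta(U)+\Delta(U-g-h)-\Delta(U-g)-\Delta(U-h).
\]
By the exchange property, $S+i-k\in D^*$ for some $k\in S\cap L_a$. Also $\Delta(U-i-k)>0$, since $U-i-k$ has fewer elements in $L_a$ than $S$ has. The exchange property for $j$ leaves two cases.

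If $S+j\in D^*$, then $U-k\in D^*$ by Lemma \ref{cell}, and
\[
b_U(i,k)-b_U(i,j)=\Delta(U-i-k)+\Delta(U-j)>0.
\]
As $c>0$, this contradicts balance.

Otherwise $S+j-l\in D^*$ for some $l\in S$ in the class of $j$. Then $U-k-l\in D^*$ by Lemma \ref{cell}, and
\begin{equation}\label{four}
b_U(i,k)+b_U(j,l)-b_U(i,j)-b_U(k,l)=\Delta(U-i-k)+\Delta(U-j-l)>0.
\end{equation}
By balance, $b_U(i,k)$ and $b_U(j,l)$ belong to $\{0,c\}$, so \eqref{four} forces both to equal $c$. Balance of the triple $i,j,k$ gives $b_U(j,k)=c$, and balance of the triple $j,k,l$ then gives $b_U(k,l)=c$. This contradicts \eqref{four}.

\emph{Step 3: proof of (ii).} Let $\mathcal U$ be the family of sets that contain a vertex of $D^*$. By Lemma \ref{cell}, $W\in\mathcal U$ if and only if $W\supseteq O$ and, separately for each $a$, $W\cap L_a$ contains the trace on $L_a$ of a vertex of $D^*$. By Step 2,
\[
f(W)=1-p(\emptyset)-\sum_{a=0}^r\ \sum_{\emptyset\neq T\subseteq L_a\setminus W}p(T),\qquad W\in\mathcal U.
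\]
Let $y\geq w\in D^*$. By Theorem \ref{two}, there are random sets $B\subseteq A$ that are optimal for $w$ and $y$. Then $B\in D^*$, so $A\in\mathcal U$ almost surely. Hence $\hat f(y)$ is the maximum of $\EE f(A)$ over the $\mathcal U$-valued random sets with mean $y$. Both the objective and the constraints of this problem separate over the traces $A\cap L_a$, which may be chosen independently. This proves (ii).
\end{proof}

For each $q$ we fix one such cell $D^*$, and call $L_0,\ldots,L_r$ the \emph{blocks} of $q$. Note that $q$ vanishes on $L_a\setminus K_a$.

\begin{lemma}\label{lam}
Let $\Ib$ be balanced, let $q\leq q'$, and let $K'$ be a tight class of $q'$. Then $K'$ is contained in one block of $q$, or $K'$ is a union of tight classes of $q$ and $q'=q$ on $K'$.
\end{lemma}
\begin{proof}
We keep the notation of Lemma \ref{split}. Let $\Delta=\Delta_\pi$ have zero set $D(q')$, and let $\eps>0$ be small. The set $K'$ is disjoint from $O$. Suppose that it meets at least two blocks. Let $L_a$ be any block that it meets, and take $k\in K'\cap L_a$ and $i\in K'\setminus L_a$.

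We first show that $q'-\eps e_k\notin\Omega$. Otherwise the four points in the next display belong to $\Omega$, and Lemma \ref{split}(ii) gives
\[
\Delta(q'+\eps e_i)+\Delta(q'-\eps e_k)=\Delta(q')+\Delta(q'+\eps e_i-\eps e_k)=0.
\]
Since $\Delta\geq0$, we get $e_i\in\lin D(q')$, which is impossible for $i$ in a tight class.

It follows that $q'_k=q_k$, since otherwise $q'-\eps e_k\geq q$. Thus $0<q_k<1$ and $k\in K_a$. Next, $a\geq1$, since otherwise $q'-\eps e_k\geq q-\eps e_k\in D^*$. Finally $q'=q$ on $L_a$, since $q'_j>q_j$ with $j\in L_a$ would give $q'-\eps e_k\geq q+\eps(e_j-e_k)\in D^*$ by Lemma \ref{split}(i). As $k$ was arbitrary, we also have $K'\cap L_a\subseteq K_a$.

It remains to show that $K_a\subseteq K'$. Let $l\in K_a-k$ and $v=\eps(e_k-e_l)$. Then $q\pm v\in D(q)$ and $q'\pm v\in\Omega$. Since $q'=q$ on $L_a$, Lemma \ref{split}(ii) gives
\[
\hat f(q'+v)+\hat f(q'-v)-2\hat f(q')=\hat f(q+v)+\hat f(q-v)-2\hat f(q)=0,
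\]
where the last equality holds because $\hat f$ is affine on $D(q)$. Hence $\Delta(q'+v)+\Delta(q'-v)=0$. So $v\in\lin D(q')$, that is, $l\in K'$.
\end{proof}

We can now answer the question raised in the introduction.

\begin{theorem}\label{main}
The following are equivalent:
\begin{itemize}
\item[\rm(i)] $\Ib$ is balanced;
\item[\rm(ii)] $\Ib$ is linked, and a worst-case copula exists for all marginals;
\item[\rm(iii)] $\Ib$ is linked and, for all continuous marginals and any three thresholds, some copula is sharp at all three.
\end{itemize}
Under a worst-case copula, $\PP(Y_{n:n}>x)=\hat f(\Fb_1(x),\ldots,\Fb_n(x))$ for all $x\geq0$.
\end{theorem}
\begin{proof}
The last statement is Lemma \ref{red}(i), and (ii) clearly implies (iii).

Assume (i). By Lemmas \ref{red} and \ref{vertex}, (ii) follows if every non-integral chain $y=(y^1,\ldots,y^m)$ has a perturbation. For $1\leq t\leq m$, let $\Pi_t$ be the partition of $N$ into the non-empty blocks of $y^t$ and the singletons $\{i\}$ with $y^t_i=1$. Let $\Lambda_t$ be the coarsest common refinement of $\Pi_1,\ldots,\Pi_t$. Let $\Lambda_0=\{N\}$, and let $\Lambda_{m+1}$ be the partition into singletons.

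Form a tree on the pairs $(L,t)$ with $L\in\Lambda_t$, with an arc from $(L',t-1)$ to $(L,t)$ when $L\subseteq L'$. To the arc entering $(L,t)$ attach the linear form
\[
\sum_{i\in L}\sum_{s\leq t}z_{is}=y^t(L).
\]
The variable $z_{is}$ appears exactly on the arcs entering the nodes $(L,t)$ with $i\in L$ and $t\geq s$. These arcs form a directed path, so the matrix of the forms is totally unimodular. Lemma \ref{tu} gives $\delta\neq0$ that vanishes wherever $z$ does, and such that
\begin{equation}\label{int}
d^t(L)=0\quad\text{whenever $L\in\Lambda_t$ and $y^t(L)$ is an integer.}
\end{equation}
The case $t=m+1$ completes (P1), so \eqref{p1} holds.

We prove (P2) by induction on $t$. Let $K$ be a tight class of $y^t$. Suppose first that, for some $1\leq s<t$, $K$ is a union of tight classes of $y^s$ and $y^t=y^s$ on $K$. Then $d^t(K)=d^s(K)=0$, by \eqref{p1} and the induction hypothesis. Otherwise, by Lemma \ref{lam}, $K$ lies in one block of each of $y^1,\ldots,y^{t-1}$. It also lies in its own block of $y^t$. So $K\subseteq L$ for some $L\in\Lambda_t$, and $y^t$ vanishes on $L\setminus K$. Then $y^t(L)=y^t(K)$ is an integer, and \eqref{p1} and \eqref{int} give $d^t(K)=d^t(L)=0$. This proves (ii).

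Assume (iii). Then $({\rm C}_3)$ holds, hence so does $({\rm C}_2)$, and $\Ib$ is weakly balanced by Theorem \ref{two}. Suppose that it is not balanced. In the notation of the proof of that theorem, some $U$ and some triple satisfy $0<\beta_{12}=\beta_{13}<\beta_{23}$. Let $A^1\subseteq A^2\subseteq A^3$ be optimal for
\[
q^1=(\tfrac12,\tfrac12,0),\qquad q^2=(\tfrac12,\tfrac12,\tfrac12),\qquad q^3=(\tfrac12,1,\tfrac12),
\]
and put $H_i=\{i\in A^2\}$. Up to null sets, $\{i\in A^t\}=H_i$ whenever $q_i^t=\frac12$. By \eqref{l1}, $\PP(H_1\cap H_2)=0$. By \eqref{l2}, $\PP(H_2\cap H_3)=0$. By \eqref{loss},
\[
\ell(A^3)=\tfrac12(\beta_{12}+\beta_{23})+\beta_{13}\PP(H_1\cap H_3),
\]
so optimality gives $\PP(H_1\cap H_3)=0$. Three events of probability $\frac12$ cannot be pairwise disjoint, and (i) follows.
\end{proof}

The most common model has independent occurrences. For it, the two characterizations read as follows.

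\begin{theorem}\label{ind}
Let $n\geq3$, and let $I_1,\ldots,I_n$ be independent with $\EE[I_i]=p_i\in(0,1)$.
\begin{itemize}
\item[\rm(i)] A worst-case copula exists for all marginals if and only if $p_1=\cdots=p_n$.
\item[\rm(ii)] For all marginals and any two thresholds some copula is sharp at both if and only if at most one $p_i$ is smaller than $\max_jp_j$.
\end{itemize}
\end{theorem}
\begin{proof}
The vector $\Ib$ is linked, and $b_U(i,j)=o_io_j\prod_{k\in U}(1-p_k)>0$, where $o_i=p_i/(1-p_i)$. Let $o_i\leq o_j\leq o_k$. The three pairwise products are equal if and only if $o_i=o_j=o_k$, and their minimum occurs at least twice if and only if $o_j=o_k$. Apply Theorems \ref{main} and \ref{two}.
\end{proof}

The next theorem allows dependent occurrences. If every pair of policies can claim alone, then a worst case exists for all marginals exactly when multiple claims occur in an exchangeable way.

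\begin{theorem}\label{pairs}
Suppose that $p(\{i,j\})>0$ for all $i\neq j$. A worst-case copula exists for all marginals if and only if, for $|T|\geq2$, the probability $p(T)$ depends only on $|T|$.
\end{theorem}
\begin{proof}
The vector $\Ib$ is linked and all the numbers $b_U(i,j)$ are positive. So it is balanced if and only if $b_U(i,j)=b_U(i,k)$ for all $U$ and distinct $i,j,k\in U$. With $W=N\setminus U$, this reads
\[
\sum_{W'\subseteq W}p(W'+i+j)=\sum_{W'\subseteq W}p(W'+i+k).
\]
By induction on $|W|$, these identities are equivalent to $p(W+i+j)=p(W+i+k)$ for all $W$ and distinct $i,j,k\notin W$. Any two sets of the same size, at least two, are joined by a sequence of such replacements. Apply Theorem \ref{main}.
\end{proof}

For exchangeable occurrences the worst-case law is explicit.

\begin{example}
An exchangeable $\Ib$ is balanced, and $f(S)=g(|S|)$ for a concave sequence $g$, which we interpolate linearly. Jensen's inequality gives $\hat f(q)\leq g(q(N))$. To attain this value, lay arcs of lengths $q_i$ end to end around a circle of length one, and let $A$ list the arcs that cover a uniform point. Then $|A|$ takes at most two consecutive values. For independent occurrences with a common probability $p\in(0,1)$, the worst-case law is therefore
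\[
\PP(Y_{n:n}\leq x)=(1-p)^{\lfloor\mu(x)\rfloor}\big[1-p\big(\mu(x)-\lfloor\mu(x)\rfloor\big)\big],\qquad \mu(x)=\sum_{i=1}^n\Fb_i(x),\quad x\geq0.
\]
Here each order statistic of the severities is confined to its own quantile band of the average marginal. For identical marginals, couplings of this kind are familiar from the theory of order statistics of dependent samples; see Rychlik \cite{ry94}.
\end{example}

The next two examples give balanced vectors that need not be exchangeable or comonotonic.

\begin{example}
Let the policies be the leaves of a rooted tree of regions. An event selects an internal node according to any law, and then an exchangeable random set of its children. The policies below the selected children claim.

Take distinct $i,j,k\in U$ with lowest common ancestor $v$. If two of them, say $i$ and $j$, lie below the same child of $v$, then $b_U(i,k)=b_U(j,k)=0$. Otherwise they lie below three different children, and a pattern containing exactly two of them must be generated at $v$. If one of the three children has a further element of $U$ below it, two of the three probabilities vanish. If none has, exchangeability makes them equal. So $\Ib$ is balanced, and a worst-case copula exists for all marginals.
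\end{example}

\begin{example}
Let $R$ be the support of a uniform random vector in a subspace of $\mathbb F^n$, where $\mathbb F$ is a finite field. Its projection on $U$ is uniform on a subspace of $\mathbb F^U$. Suppose that $b_U(i,j)$ and $b_U(i,k)$ are positive. The vectors of the projected subspace supported in $\{i,j,k\}$ then form either $\mathbb F^3$ or a plane whose equation has three non-zero coefficients. In both cases the three supports of size two are equally likely, so $\Ib$ is balanced.
\end{example}

A worst case can fail to exist even when the severities are identically distributed.

\begin{example}
Let $n=3$, let the occurrences be independent with $(p_1,p_2,p_3)=(\frac12,\frac12,\frac23)$, and let the severities have any common continuous survival function $\Fb$. With $U=N$ we have $\beta_{12}=\frac1{12}$ and $\beta_{13}=\beta_{23}=\frac16$. Choose $x_1>x_2$ with $\Fb(x_1)=\frac13$ and $\Fb(x_2)=\frac12$. Take any copula, and put $\eta=\PP(X_1>x_1,X_2>x_1)$.

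At $x_1$ the minimum of \eqref{loss} is zero, so $\PP(Y_{3:3}>x_1)$ falls short of its maximum by at least $\eta/12$. The event $\{\max(X_1,X_2)>x_2\}$ has probability at least $\frac23-\eta$, so it meets $\{X_3>x_2\}$ with probability at least $\frac16-\eta$. By \eqref{l2}, the shortfall at $x_2$ is at least $(\frac16-\eta)/12$. For every copula, the two shortfalls therefore add up to at least $\frac1{72}$.
\end{example}

The last example shows that linkedness cannot be removed from Theorems \ref{two} and \ref{main}.

\begin{example}
Let $n=3$, and let $\{1,3\}$ and $\{2,3\}$ be the only possible patterns. Then $\Ib$ is not linked, and hence not weakly balanced. Nevertheless, for a uniform variable $V$, the copula of $(V,V,1-V)$ is a worst-case copula for all marginals, since it makes both pairs countermonotonic.
\end{example}

\section*{Conclusion}
For occurrences independent of the severities, balance guarantees a worst-case copula for the largest claim amount, whatever the marginals. Among linked occurrence laws, balance is also necessary for this guarantee, and its failure can be seen at three thresholds for suitable continuous marginals. We have not classified the occurrence laws that are not linked, and we do not know whether three thresholds suffice for them.

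\end{document}
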